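# Green Task Offloading under Deadlines: Optimal Regret from End-to-End Latency Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—An offloaded task passes through $d$ stages, such as upload, processing and download, and must finish before a deadline. Each stage takes a known demand times a random unit latency. We study energy-constrained offloading when the joint law of the unit latencies is arbitrary and the device sees only the total latency, or a timeout. We determine the optimal time-average regret over $T$ slots, up to logarithmic factors, for every $d\ge2$. For latency capped at the deadline it is $T^{-1/2}$ when $d\le3$ and $T^{-(d+2)/(4d-2)}$ when $d\ge4$. For the probability of missing the deadline it is $T^{-d/(4d-2)}$. Thus, for capped latency, one timestamp per task gives the same rate as measuring every stage exactly when there are at most three stages. If the stages are independent, capped latency has rate $T^{-1/2}$ for every $d$. All upper bounds hold under a long-term energy budget on each node.**

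## I. Introduction

A device that offloads work to fog nodes must learn how fast they are while respecting their energy budgets. Gao, Huang and Shao [1] modeled a task's latency as its size times a random time per bit, plus its workload times a random time per cycle. Their algorithm LAGO combines virtual queues with confidence bounds and has regret $O(1/V+\sqrt{\log T/T})$, where $V$ is a control parameter. Their model also has a deadline: a late task fails, and its latency is counted as the deadline. Their analysis, however, treats uncapped latency, and the extended version [2] omits the deadline. This paper determines what can be achieved when the deadline is kept.

Three difficulties arise. The *first* is that mean speeds no longer determine the best node. The cost depends on the joint law of the stages, and LAGO can have constant regret (Section III). The *second* is that LAGO needs a separate measurement of each stage. A device on its own measures only the total, which is a one-dimensional projection of a random vector in a direction set by the task. The *third* is that a late task may reveal nothing except that it was late.

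Earlier work approaches these difficulties along two lines. One line reduces contextual bandits to online regression [3], [4], also under long-term constraints [5]–[7]. Our expected costs are mixtures of ReLU or threshold functions, whose optimal approximation rates are known [8]. Regression based on those rates gives regret exponents $(d+3)/(4d+6)$ for capped latency and $(d+1)/(4d+2)$ for deadline misses. For the two-stage latency objective of [1], this means regret $T^{-5/14}$. The other line estimates the law of the coefficients in random coefficient regression [9]–[12]. Its rates require a smooth coefficient density or well-spread covariates, and an offloading system guarantees neither.

Our exponents improve on the generic ones for both costs and every $d$, and they are optimal. The contributions are the following.

- **Optimal Regret:** We prove that the minimax regret is $T^{-\alpha}$ up to logarithms, with $\alpha$ given in Table I. No smoothness or independence is assumed.
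- **Algorithm Design:** We give *TAGO* (Timestamp-Aided Green Offloading), which attains these rates under per-node energy budgets. For capped latency with $d\le3$, it uses polylogarithmically many arithmetic operations per node and slot.
- **Role of Feedback and Dependence:** The upper bounds allow timeouts, while the lower bounds hold even if late tasks report their latency. Timeouts therefore do not affect the exponent. For capped latency, the loss beyond three stages disappears when the stages are independent.

**Table I. The optimal exponent $\alpha$.**

| Number of stages | 2 | 3 | 4 | 5 | general $d$ |
|---|---|---|---|---|---|
| Capped latency | $1/2$ | $1/2$ | $3/7$ | $7/18$ | $\min\{\frac12,\frac{d+2}{4d-2}\}$ |
| Deadline miss | $1/3$ | $3/10$ | $2/7$ | $5/18$ | $\frac{d}{4d-2}$ |

Sections II and III set up the problem. Section IV describes TAGO, Section V states the theorems, and Section VI concludes. The proofs are in the appendices.

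## II. System Model

### A. Basic Model

The nodes are $\mathcal N=\{0,\dots,N\}$, where $0$ is the device. We write $B=N+1$. In slot $t$ one task arrives with *demand vector* $z(t)\in\mathcal Z\subset[0,\Lambda]^d$, where $d\ge2$ and $\Lambda\ge2$. Bits and cycles are integers, so we take $\mathcal Z$ to be a known finite set. Its size enters the bounds only through $\ell=\log(T|\mathcal Z|)$, where $T\ge3$ is the horizon.

The device sends the task to a node $I(t)$ in the accessible set $\mathcal N(t)$. Node $n$ has a *unit latency vector* $X_n(t)\in[0,1]^d$ with an arbitrary unknown law $\mu_n$. The task's latency is
$$D(t)=\langle z(t),X_{I(t)}(t)\rangle. \tag{1}$$
Time is scaled so that the deadline is $1$. The device observes $D(t)$ if $D(t)\le1$, and otherwise observes only a timeout. Up to scaling, the latency model of [1] is the case $d=2$.

### B. Optimization Objectives

**Task Cost:** We treat two costs, indexed by $s\in\{0,1\}$:
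$$c_1(D)=\min\{D,1\},\qquad c_0(D)=\mathbb 1\{D>1\}.$$
They correspond to the task latency and the success ratio in [1]. Let $f_n(z)=\mathbb E\,c_s(\langle z,X_n(t)\rangle)$.

**Energy Consumption:** Choosing node $n$ charges the nodes an energy vector $e_n(t)\in[0,1]^B$. Put $E(t)=e_{I(t)}(t)$. Given budgets $b\in(0,1]^B$, we require
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[E_n(t)]\le b_n,\qquad n\in\mathcal N. \tag{2}$$

The state $\omega(t)=(z(t),\mathcal N(t),(e_n(t))_n)$ is seen before the decision and is i.i.d. with unknown law. The unit latencies are independent across slots and independent of the states.

## III. Problem Formulation

A *stationary* policy draws $I(t)$ from a distribution that depends only on $\omega(t)$. Let $c^*$ be the infimum of the expected cost per slot over stationary policies satisfying (2). We seek to satisfy (2) and minimize the regret
$$R(T)=\frac1T\sum_{t<T}\mathbb E[c_s(D(t))]-c^*.$$
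As in [1], we assume that some stationary policy has $\mathbb E[E_n(t)]\le b_n-\epsilon$ for all $n$, where $\epsilon>0$.

The following example shows why the deadline matters. There are two nodes, no energy use, and one stage with nonzero demand. Node 0 has unit latency $0.4$. Node 1 has unit latency $0.05$ or $1$ with equal probability. The demand is $1$ or $2$ with equal probability. The expected capped latencies of the two nodes are $(0.4,0.525)$ for demand $1$ and $(0.8,0.55)$ for demand $2$. LAGO's prices are linear in the demand, so with a fixed tie-breaking rule its choice does not depend on which demand arrives. Its regret is at least $1/16$ for every $T$, whatever its estimates are.

Throughout, we set
$$\alpha=\min\Big\{\frac12,\ \frac{d+2s}{4d-2}\Big\}, \tag{3}$$
and $C,c$ denote positive constants that depend only on $d$ and $\Lambda$.

## IV. Algorithm Design

TAGO keeps an estimate $\hat f_n$ and a virtual queue $Q_n$ for each node.

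**Algorithm 1** Timestamp-Aided Green Offloading (TAGO)

Fix $V>0$. Set $\gamma=\max\{B,T^\alpha\}$ and $Q(0)=0$. In each slot $t$:

1. For $n\in\mathcal N(t)$, compute $\hat f_n(z(t))\in[0,1]$ and $v_n=\hat f_n(z(t))+\langle Q(t),e_n(t)\rangle/V$.
2. Choose $I(t)=n$ with probability $p_n=1/(\lambda+\gamma v_n)$, where $\lambda>-\gamma\min_nv_n$ makes these probabilities sum to one.
3. Update the estimator of node $I(t)$ with the feedback.
4. Set $Q_n(t+1)=[Q_n(t)-b_n]^++E_n(t)$ for all $n\in\mathcal N$.

To describe the estimators, fix a node $n$ and write $X$ for its unit latency vector.

### A. Learning Away from the Deadline

We have $c_1(D)=1-(1-D)^+$, and we split the slack $(1-D)^+$ into smooth dyadic pieces. Let $q=\lceil\log_2T\rceil$. Let $\chi$ be the distribution function of $1$ plus the average of $q+1$ independent uniform variables on $[0,1]$. With $\delta_k=2^{-k}$ and a number of levels $K$, define
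$$\psi_k(u)=u\,[\chi(2u/\delta_k)-\chi(u/\delta_k)],\qquad r(u)=u^+[1-\chi(u/\delta_K)].$$
Then $\psi_k$ is supported on $[\delta_k/2,2\delta_k]$ and takes values in $[0,2\delta_k]$. Telescoping gives
$$u^+=\sum_{k=0}^{K-1}\psi_k(u)+r(u)\qquad(u\le1). \tag{4}$$
The label $\psi_k(1-D)$ is always observable, because it is zero on a timeout.

To estimate $g_k(z)=\mathbb E\,\psi_k(1-\langle z,X\rangle)$, cover $[0,\Lambda]^d$ by a grid of disjoint cubes of side $\delta_k/(48d)$. Rescale each cube to $[0,1]^d$, and let $\phi(z)$ list the monomials of degree below $q$ in the rescaled coordinates. Each cube runs the Vovk–Azoury–Warmuth forecaster [13], [14]. If its earlier features and labels are $(\phi_j,Y_j)_{j<i}$ and the current feature is $\phi_i$, it predicts
$$\hat g_k=\phi_i^\top A_i^{-1}\sum_{j<i}Y_j\phi_j,\qquad A_i=T^{-d}I+\sum_{j\le i}\phi_j\phi_j^\top. \tag{5}$$

### B. Learning at the Deadline

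Fix $y\in[0,1]$. We now estimate $F^y(z)=\Pr\{\langle z,X\rangle\le y\}$.

For a fixed point $p$, the function $\Pr\{\langle z,X\rangle\le\langle z,p\rangle\}$ depends only on the direction of $z$, which removes one dimension. We therefore approach $y$ from below through thresholds $\langle z,p\rangle$. About $2^j$ points $p$ suffice to leave probability at most $2^{-j}$ between the threshold and $y$. The small variance of that remainder pays for the number of points. Since good points are unknown, the estimator reconciles all candidate choices.

**Pivots.** Let $\mathcal P$ be the set of points of $[0,1]^d$ that are the unique solution of some $d$ equations among
$$\langle z,x\rangle=y\ \ (z\in\mathcal Z),\qquad x_i=0,\qquad x_i=1.$$
For $P\subseteq\mathcal P$, let $y_P(z)$ be the largest value $\langle z,p\rangle\le y$ with $p\in P$. Set $y_P(z)=-1$ if there is none.

**Profiles.** Let $m$ be the least power of two with $m\ge T^{(d-1)/(2d-1)}$. A *profile* is a function on $\mathcal Z$ of the form
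$$z\mapsto\frac1m\sum_{i=1}^m\mathbb 1\{\langle z,u_i\rangle\le0\},\qquad u_i\in\mathbb R^d.$$
A *labeled set* is a set $P\subseteq\mathcal P$ with a profile attached to each point. Let $\pi_P(z)$ be the value at $z$ of the profile of the point attaining $y_P(z)$, with ties broken in a fixed order. Set $\pi_P(z)=0$ if there is no such point. Let $\beta=C_0m^{-d/(2d-2)}$, where $C_0=C_0(d)$ is fixed in Appendix B.

**Claims.** A *claim* $\xi$ consists of a scale $\sigma_\xi$ and, for each $z$, a latency interval $S_\xi(z)$ and a closed interval $A_\xi(z)$. It is *true* if $\Pr\{\langle z,X\rangle\in S_\xi(z)\}\in A_\xi(z)$ for all $z\in\mathcal Z$.

For $j=1,\dots,q$, put $\sigma_j=2^{1-j}$ and $M_j=(d+1)2^{j+2}\log(2|\mathcal Z|)$. The claims of level $j$ have scale $\sigma_j$ and are of two kinds.

- *Tail claims:* $S(z)=(y_P(z),y]$ and $A(z)=[0,\sigma_j/2]$, for each $P$ with $|P|\le M_j$.
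- *Bin claims:* $S(z)=(y_P(z),y_{P'}(z)]$ and $A(z)=\pi_{P'}(z)-\pi_P(z)+[-2\beta,2\beta]$, for each pair of labeled sets of size at most $M_j$.

Each level starts with total weight $1/q$, divided equally among its claims.

**Forecast.** Given $z$, the endpoints of the intervals $S_\xi(z)$ cut the line into finitely many pieces. All endpoints are at most $1$, so the feedback identifies the piece containing $D$. Using the current weights $w_\xi$, choose a probability vector $G$ on the pieces that minimizes
$$\sum_\xi w_\xi\,\sigma_\xi\,H\!\left(\frac{\operatorname{dist}\big(G(S_\xi(z)),A_\xi(z)\big)}{\sigma_\xi}\right), \tag{6}$$
where $H(u)=u^2/2$ for $u\le1$ and $H(u)=u-1/2$ otherwise. Output $\hat F^y(z)=G((-1,y])$.

**Update.** Let $x_\xi$ be the signed displacement from $G(S_\xi(z))$ to the nearest point of $A_\xi(z)$. Let $\kappa_\xi$ be $x_\xi/\sigma_\xi$ clipped to $[-1,1]$. If the node is chosen, set
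$$w_\xi\leftarrow w_\xi\Big[1+\frac{\kappa_\xi}4\big(\mathbb 1\{D\in S_\xi(z)\}-G(S_\xi(z))\big)\Big]. \tag{7}$$
This is a form of defensive forecasting [15]: each claim bets against $G$, and (6) prevents their total weight from growing.

### C. Control and Optimization with Lyapunov Method

The estimate $\hat f_n$ is the following quantity, clipped to $[0,1]$.

- If $s=0$, use $1-\hat F^1$.
- If $s=1$ and $d\le3$, use $1-\sum_{k<K}\hat g_k$ with $K=\lceil\frac12\log_2T\rceil$.
- If $s=1$ and $d\ge4$, use $1-\sum_{k<K}\hat g_k-\sum_ya_y\hat F^y$ with $K=\lceil\frac{\log_2T}{2d-1}\rceil$. Here $y$ ranges over $\{0,1/T,\dots,1\}$ and $a_y=r(1-y)-r(1-y-1/T)$.

The control layer is standard. It combines virtual queues [16] with inverse gap weighting [3], [4], in the manner of [5]–[7]. The new parts of this paper are the estimators and the lower bound.

## V. Theoretical Analysis

### A. Energy Consumption Bound

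The following result is proved in Appendix A.

**Theorem 1:** Under TAGO, for every $t$,
$$\mathbb E\|Q(t)\|_2\le \bar Q:=\frac{C\,(V+B\log(2B/\epsilon))}{\epsilon}.$$
Consequently $\frac1t\sum_{\tau<t}\mathbb E[E_n(\tau)]\le b_n+\bar Q/t$ for all $n$ and $t\ge1$, and (2) holds.

### B. Regret Bound

The next two results are proved in Appendices B and C.

**Theorem 2:** For every $d\ge2$, both costs, and arbitrary laws $\mu_n$, TAGO satisfies
$$R(T)\le \frac BV+C\,B\,\ell^{\,d+3}\,T^{-\alpha}.$$

**Theorem 3:** Suppose that $s=1$ and each $\mu_n$ has independent coordinates. Then, for every $d$, Algorithm 1 with the estimator of Appendix C and $\gamma=\max\{B,\sqrt T\}$ satisfies Theorem 1 and
$$R(T)\le \frac BV+C\,B\,(\log T)^4\,T^{-1/2}.$$

*Remark 1:* For $s=1$ and $d\le3$, only (5) is used. Each slot touches one cube per level and node, so estimation takes $O(B\log^{2d+1}T)$ arithmetic operations per slot. In this case $\mathcal Z$ may be all of $[0,\Lambda]^d$, with $\ell=\log T$. This recovers the rate of [1] in $T$, up to logarithms, with the deadline included and without per-stage feedback.

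### C. Regret Lower Bound

The converse is proved in Appendix D.

**Theorem 4:** Let $d\ge2$, $s\in\{0,1\}$ and $T\ge T_0(d)$. For every policy there is an instance with two nodes, no energy use and $|\mathcal Z|\le T$ on which
$$R(T)\ge \frac{c\,T^{-\alpha}}{\sqrt{\log T}}.$$
This holds even if the demand distribution is known and late tasks report their exact latency.

*Remark 2:* Fix $N$ and $\epsilon$, let $|\mathcal Z|$ be polynomial in $T$, and take $V=\sqrt T$. Theorems 2 and 4 then match up to logarithms, and the time-average energy excess is $O(T^{-1/2})$.

*Remark 3:* If every task reported its whole vector $X$, sample averages would have cumulative squared error $O(\ell^2)$, by Hoeffding's inequality and a union bound over $\mathcal Z$. Inequality (10) below would then give exponent $1/2$ for both costs and all $d$. Such measurements therefore improve the exponent for capped latency exactly when $d\ge4$. For deadline misses they improve it already when $d=2$.

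## VI. Conclusion

We determined the optimal regret exponent for energy-constrained offloading with deadlines and end-to-end feedback, for any number of stages. Capped latency has rate $T^{-1/2}$ up to three stages, and for any number of independent stages. The miss probability has rate $T^{-1/3}$ even with two stages. We have not optimized the dependence on $N$ or the logarithmic factors, and the estimators of Section IV-B and Appendix C are not computationally efficient. The optimal rate for deadline misses with independent stages remains open.

## Appendix A
## Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the history before slot $t$. Squaring the queue update gives
$$\tfrac12\|Q(t+1)\|_2^2-\tfrac12\|Q(t)\|_2^2\le B+\langle Q(t),E(t)-b\rangle. \tag{8}$$
Since $\gamma v_n=1/p_n-\lambda$, every $n'\in\mathcal N(t)$ satisfies
$$\sum_np_nv_n-v_{n'}=\frac{|\mathcal N(t)|-1/p_{n'}}{\gamma}. \tag{9}$$
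The estimates lie in $[0,1]$ and $\gamma\ge B$, so
$$\sum_np_n\langle Q(t),e_n(t)\rangle\le\langle Q(t),e_{n'}(t)\rangle+2V.$$
Draw $n'$ from the stationary policy with slack $\epsilon$, and put $Z_t=\|Q(t)\|_2$. Then (8) gives
$$\mathbb E_tZ_{t+1}^2\le Z_t^2+2(B+2V)-2\epsilon Z_t.$$
Hence $\mathbb E_tZ_{t+1}\le Z_t-\epsilon/2$ whenever $Z_t\ge\zeta:=2(B+2V)/\epsilon$. Also $|Z_{t+1}-Z_t|\le\sqrt B$ always.

Take $a=\epsilon/(4B)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Ee^{aZ_{t+1}}\le(1-a\epsilon/4)\,\mathbb Ee^{aZ_t}+e^{a(\zeta+\sqrt B)}.$$
By induction, $\mathbb Ee^{aZ_t}\le\frac4{a\epsilon}e^{a(\zeta+\sqrt B)}$. Jensen's inequality gives the bound $\bar Q$. Summing $Q_n(\tau+1)\ge Q_n(\tau)-b_n+E_n(\tau)$ gives the energy bound. ∎

## Appendix B
## Proof of Theorem 2

For an online estimator $\hat g$ of a function $g$ at node $n$, define
$$\operatorname{Err}(\hat g)=\mathbb E\sum_{t<T}\mathbb 1\{I(t)=n\}\big(\hat g(z(t))-g(z(t))\big)^2,$$
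where $\hat g$ is evaluated before the feedback of slot $t$. We use two lemmas. Their proofs use only that $X_n(t)$ has law $\mu_n$ given the past, $\omega(t)$ and $I(t)$.

**Lemma 1:** For $k<K$, $\operatorname{Err}(\hat g_k)\le C(\log T)^{d+1}(1+\delta_k^{3-d})$.

**Lemma 2:** For $y\in[0,1]$, $\operatorname{Err}(\hat F^y)\le C\ell^4\,T^{(d-1)/(2d-1)}$.

### A. Reduction to Estimation

Let $\Delta_n=f_n(z(t))-\hat f_n(z(t))$. The arithmetic–geometric mean inequality gives
$$\sum_np_n\Delta_n-\Delta_{n'}\le\frac1{2\gamma}+\frac1{2\gamma p_{n'}}+\gamma\sum_np_n\Delta_n^2.$$
Adding (9) yields
$$\sum_np_n(v_n+\Delta_n)\le v_{n'}+\Delta_{n'}+\frac B\gamma+\gamma\sum_np_n\Delta_n^2.$$
Draw $n'$ from a feasible stationary policy, take expectations, and take the infimum over such policies. As $Q(t)$ is independent of $\omega(t)$,
$$\mathbb E\,c_s(D(t))+\frac1V\mathbb E\langle Q(t),E(t)-b\rangle\le c^*+\frac B\gamma+\gamma\,\mathbb E\Delta_{I(t)}^2.$$
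By (8), $\sum_{t<T}\langle Q(t),E(t)-b\rangle\ge-BT$. Therefore
$$R(T)\le\frac BV+\frac B\gamma+\frac\gamma T\sum_n\operatorname{Err}(\hat f_n). \tag{10}$$

### B. Proof of Lemma 1

Write $\delta=\delta_k$, and note that $\delta\ge T^{-1/2}$.

*a) Polynomial approximation.* The density $\chi'$ is a shifted convolution of $q+1$ uniform densities of width $1/(q+1)$. Differentiation replaces one factor by $q+1$ times a finite difference. Thus $\chi\in C^q$ and $|\chi^{(j)}|\le(4q)^j$ for $j\le q$. The product rule gives $|\psi_k^{(j)}|\le5\delta(8q/\delta)^j$.

For an increment of size at most $\delta/48$, the $j$th Taylor term of $\psi_k$ is thus at most $5\delta(q/6)^j/j!$. The terms of degree below $q$ and the remainder are bounded, respectively, by
$$\sum_{j<q}5\delta\frac{(q/6)^j}{j!}\le C\delta T^{1/4},\qquad 5\delta\frac{(q/6)^q}{q!}\le5\delta\Big(\frac e6\Big)^q\le\frac{5\delta}T. \tag{11}$$
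In a cube with lower corner $z_0$, we have $\|z-z_0\|_1\le\delta/48$. Expand $\psi_k$ around $1-\langle z_0,X\rangle$ and average over $X$. This gives a vector $\theta$ such that $\|\theta\|_1\le CT^{1/4}$ and $|g_k-\theta^\top\phi|\le5/T$ on the cube.

*b) Error in one cube.* We recall the standard argument, retaining the size of each label. Let $\hat Y_i$ be the prediction (5), let $h_i=\sum_{j\le i}Y_j\phi_j$, and put
$$\Psi_i=h_i^\top A_i^{-1}h_i=\max_x\,(2x^\top h_i-x^\top A_ix).$$
Expand $\Psi_i$, and bound $\Psi_{i-1}$ from below by taking $x=A_i^{-1}h_{i-1}$. This shows that
$$\Psi_i-\Psi_{i-1}\le2Y_i\hat Y_i-\hat Y_i^2+Y_i^2\phi_i^\top A_i^{-1}\phi_i.$$
Sum over $i$, and bound the final $\Psi$ from below by taking $x=\theta$:
$$\sum_i\big[(\hat Y_i-Y_i)^2-(\theta^\top\phi_i-Y_i)^2\big]\le T^{-d}\|\theta\|_2^2+\sum_iY_i^2\phi_i^\top A_i^{-1}\phi_i. \tag{12}$$
We also have
$$\sum_i\phi_i^\top A_i^{-1}\phi_i\le\sum_i\log\frac{\det A_i}{\det A_{i-1}}\le q^d\log(1+T^{d+1}).$$

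Condition on the information available just before $Y_i$ is drawn. The $i$th term on the left of (12) has mean $(\hat Y_i-g_k)^2-(\theta^\top\phi_i-g_k)^2$. The mean of $Y_i^2$ is at most $4\delta^2p(z_0)$, where
$$p(z_0)=\Pr\{|1-\langle z_0,X\rangle|\le3\delta\}.$$
There are at most $CT^{d/2}$ cubes. Summing over them gives
$$\operatorname{Err}(\hat g_k)\le C+C(\log T)^{d+1}\delta^2\sum_{z_0}p(z_0).$$

*c) Summing the probabilities.* It remains to show that $\sum_{z_0}p(z_0)\le C\delta^{1-d}$. For $\delta>1/6$ there are only $C$ cubes.

Otherwise, fix $x\in[0,1]^d$ and count the corners with $|1-\langle z_0,x\rangle|\le3\delta$. If one exists, then $\langle z_0,x\rangle\ge1/2$, so $x_i\ge1/(2d\Lambda)$ for some $i$. Each grid line in direction $i$ then contains at most $C$ such corners, and there are at most $C\delta^{1-d}$ lines. Averaging over $x$ completes the proof. ∎

### C. Proof of Lemma 2

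Write $F_z$ for the law of $\langle z,X\rangle$.

*a) Good pivots exist.* We construct sets $\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_q\subseteq\mathcal P$ with $|P_j|\le M_j$ and
$$F_z\big((y_{P_j}(z),y]\big)\le2^{-j}\qquad\text{for all }z\in\mathcal Z. \tag{13}$$

The first step is the usual net argument [17]. Fix $j\ge1$. Only demands with $F^y(z)>2^{-j}$ need attention. For each of them, let $a_z$ be the largest $a$ with $F_z([a,y])\ge2^{-j}$. Then $F_z((a_z,y])\le2^{-j}$. Draw $\lceil2^j\log(2|\mathcal Z|)\rceil$ independent points from $\mu_n$. By a union bound, with probability at least $1/2$ every such $z$ has a sample point $x$ with $\langle z,x\rangle\in[a_z,y]$. Fix such a sample.

Each sample point $x$ lies in the polytope
$$\{x'\in[0,1]^d:\ \langle z,x'\rangle\le y\text{ for all }z\in\mathcal Z\text{ with }\langle z,x\rangle\le y\}.$$
By Carathéodory's theorem, $x$ is a convex combination of at most $d+1$ vertices of this polytope, and these belong to $\mathcal P$. Whenever $\langle z,x\rangle\le y$, one of these vertices $p$ satisfies $\langle z,x\rangle\le\langle z,p\rangle\le y$. Let $P_j$ collect the vertices obtained at levels $1,\dots,j$. This proves (13) and the size bound.

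*b) Good profiles exist.* We use Matoušek's theorem [18]. Suppose that a set system on $M$ points induces $O(k^e)$ subsets on any $k$ points, where $e>1$. Then it has a two-coloring in which every set has color imbalance $O(M^{1/2-1/(2e)})$.

The sets $\{u:\langle z,u\rangle\le0\}$, $z\in\mathbb R^d$, satisfy the hypothesis with $e=d-1$ when $d\ge3$. For $d=2$ the same conclusion, imbalance $O(1)$, follows by coloring alternately in angular order. The whole set belongs to the system, so the two colors can be made equally large at the cost of a constant factor in the imbalance. Keeping one color then changes the relative frequency of every set by $O(M^{-d/(2d-2)})$.

Given $p$, start from a sample of $X-p$ whose size is a large power of two and whose frequencies are accurate to $1/m$ for all $z\in\mathcal Z$. Halve it repeatedly until $m$ points remain. The errors form a geometric series. For a suitable $C_0(d)$, the resulting profile is within $\beta$ of $\Pr\{\langle z,X\rangle\le\langle z,p\rangle\}$ for all $z\in\mathcal Z$.

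Label every pivot in this way. Define
$$S_j=(y_{P_j}(z),y],\qquad U_j=S_{j-1}\setminus S_j.$$
The level-$j$ tail claim for $P_j$ and bin claim for $(P_{j-1},P_j)$ are true. By (13), their intervals $S_j$ and $U_j$ have probability at most $\sigma_j$. We call these $2q$ claims *selected*.

*c) The forecast respects the selected claims.* The derivative of the $\xi$th term of (6) with respect to $G(S_\xi)$ is $-w_\xi\kappa_\xi$. Optimality of $G$, in the direction of the point mass on the piece containing $D$, gives
$$\sum_\xi w_\xi\kappa_\xi\big(\mathbb 1\{D\in S_\xi\}-G(S_\xi)\big)\le0.$$
So (7) never increases the total weight, and every weight stays at most $1$.

Fix a selected claim. Write $f=F_z(S_\xi)$ and $g=G(S_\xi)$, and drop the index $\xi$. Since $f\in A(z)$,
$$\kappa(f-g)=|\kappa|\,|f-g|\ge|\kappa|\,|x|\ge\sigma\kappa^2.$$
The conditional second moment of $\mathbb 1\{D\in S\}-g$ is at most $\sigma+|f-g|$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/4$, the expected increase of $\log w$ is at least
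$$\frac{|\kappa||f-g|}4-\frac{\kappa^2(\sigma+|f-g|)}{16}\ \ge\ \frac{|\kappa||f-g|}8\ \ge\ \frac{\sigma\kappa^2}8.$$

There are at most $(|\mathcal Z|+2d)^d$ pivots. By Sauer's lemma, there are at most $(|\mathcal Z|+1)^{dm}$ profiles. A claim of level $j$ therefore starts with weight at least $\exp(-C2^jm\ell^2)$. Summing over the slots in which the node is chosen gives
$$\mathbb E\sum_t(\sigma_j\kappa)^2\le8\sigma_j\cdot C2^jm\ell^2\le Cm\ell^2. \tag{14}$$
The right side does not depend on the level.

*d) Chaining.* Fix a slot. Let $a_j$ and $a_j'$ be the values of $\sigma_j|\kappa|=\min\{|x|,\sigma_j\}$ for the selected bin and tail claims of level $j$. Let $i$ be the first level with $G(S_i)>\sigma_i$, or $i=q$ if there is none.

For $j\le i$, both $G(S_{j-1})$ and $F_z(S_{j-1})$ are at most $2\sigma_j$. The distance from $G(U_j)$ to its claimed range is then at most $2\sigma_j$, and hence at most $2a_j$. That range has length $4\beta$ and contains $F_z(U_j)$. So
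$$|G(U_j)-F_z(U_j)|\le2a_j+4\beta.$$

If $G(S_i)>\sigma_i$, then $a_i'\ge\sigma_i/2$, and $|G(S_i)-F_z(S_i)|\le2\sigma_i\le4a_i'$. Otherwise $i=q$, and this difference is at most $\sigma_q\le2/T$. The sets $U_1,\dots,U_i,S_i$ partition $S_0=(-1,y]$. Therefore
$$|\hat F^y(z)-F^y(z)|\le\sum_{j=1}^q(2a_j+4a_j')+4q\beta+\frac2T.$$
Square, apply the Cauchy–Schwarz inequality, and use (14):
$$\operatorname{Err}(\hat F^y)\le Cq^2\big(m\ell^2+Tm^{-d/(d-1)}\big)\le C\ell^4T^{(d-1)/(2d-1)}.\qquad∎$$

### D. Upper Bound of Regret

Clipping cannot increase the error. We show that
$$\operatorname{Err}(\hat f_n)\le C\ell^{\,d+3}T^{1-2\alpha}. \tag{15}$$

For $s=0$, this follows from Lemma 2.

For $s=1$ and $d\le3$, use (4), Lemma 1 and the Cauchy–Schwarz inequality over the $K$ levels. The omitted term satisfies $0\le r\le2T^{-1/2}$ and contributes $O(1)$.

For $s=1$ and $d\ge4$, we have $1-2\alpha=(d-3)/(2d-1)$. The smooth levels contribute at most $C\ell^{d+3}\delta_K^{3-d}\le C\ell^{d+3}T^{1-2\alpha}$. The function $r$ is $9q$-Lipschitz and has total variation at most $4\delta_K$. Hence $\sum_y|a_y|\le4\delta_K$, and telescoping gives
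$$\Big|r(1-D)-\sum_ya_y\mathbb 1\{D\le y\}\Big|\le\frac{9q}T.$$
By Lemma 2 and the Cauchy–Schwarz inequality, the remaining error is at most
$$C\delta_K^2\,\ell^4\,T^{(d-1)/(2d-1)}+Cq^2/T\le C\ell^4T^{1-2\alpha}.$$
This proves (15).

If $T^\alpha\ge B$, substitute (15) and $\gamma=T^\alpha$ into (10). Otherwise the theorem follows from $R(T)\le1$. ∎

## Appendix C
## Proof of Theorem 3

Take $K=\lceil\frac12\log_2T\rceil$ and omit $r$. We replace (5) by an estimator based on matching local moments, an idea used in another setting in [19].

Fix $k<K$ and write $\delta=\delta_k$. Divide $[0,1]$ into at most $C/\delta$ intervals of length at most $h=\delta/(48\Lambda)$. The *record* of a law $\nu$ on $[0,1]$ consists of the numbers
$$\int_J\Big(\frac{x-\inf J}h\Big)^j\,d\nu(x),$$
for all these intervals $J$ and all $0\le j<q$, rounded down to multiples of $T^{-2}$.

Suppose that two laws have the same record. By (11), for every $u\in\mathbb R$ and $a\in[0,\Lambda]$, their integrals of $x\mapsto\psi_k(u-ax)$ differ by at most
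$$\frac{10\delta}T+\frac C\delta\cdot\delta T^{1/4}\cdot T^{-2}\le\frac CT.$$
Now replace one coordinate at a time. Two product laws whose marginals have the same records give functions $g_k$ that differ by at most $C/T$ uniformly in $z$.

Choose one product law for each possible $d$-tuple of records. This gives $M$ candidate functions with $\log M\le C\delta^{-1}\log^2T$. Labels and candidates lie in $[0,2\delta]$. The exponentially weighted average forecaster therefore has square-loss regret at most $8\delta^2\log M$ against every candidate [20, Sec. 3.3]. Use it as $\hat g_k$. Taking conditional expectations as in Lemma 1 gives
$$\operatorname{Err}(\hat g_k)\le8\delta^2\log M+C/T\le C\log^2T.$$
Thus $\operatorname{Err}(\hat f_n)\le C\log^4T$, and (10) gives the regret bound as before. Appendix A uses only $\hat f_n\in[0,1]$ and $\gamma\ge B$, so it still applies. ∎

## Appendix D
## Proof of Theorem 4

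For $s=1$ and $d\le3$, take the single demand $(1,0,\dots,0)$ and Bernoulli first coordinates. This is a two-armed Bernoulli bandit, whose minimax time-average regret is at least $cT^{-1/2}$ [21].

In the other cases $\alpha=(d+2s)/(4d-2)$. We use Assouad's method [22]. The construction superposes many thin oscillating slabs with independent signs, each of which mainly affects one demand. An additional component, concentrated near the deadline, makes the signs hard to detect.

### A. Construction

Let $k=\lceil T^{1/(2d-1)}\rceil$ and $h=\eta/k$, where $\eta=\eta(d)\in(0,1]$ is fixed below. Demands are uniform over
$$z_i=(2,\ i/k),\qquad i\in\mathcal I=\{1,\dots,k\}^{d-1}.$$
Write $X=((1+Y_0)/2,\,Y)$ with $Y_0\in[-1,1]$ and $Y\in[0,1]^{d-1}$. Under demand $z_i$,
$$D-1=Y_0+\langle i,Y\rangle/k.$$
Also $1-c_s(D)=\varphi_s(D-1)$, where $\varphi_0(x)=\mathbb 1\{x\le0\}$ and $\varphi_1(x)=(-x)^+$.

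Fix a smooth probability density $\nu$ supported in $[\frac1{4d},\frac1{2d}]^{d-1}$. Fix a smooth function $\Phi$ supported in $[-1,1]$ with $\Phi^{(d)}(0)>0$ and $\Phi^{(d+1)}(0)>0$. Scale it so that $\rho=\Phi^{(d+2)}$ satisfies $|\rho|\le1$. Then
$$\int\rho=0,\qquad a_s:=\int\varphi_s\rho=\Phi^{(d+1-s)}(0)>0.$$

For $v\in\mathbb Z^{d-1}$, define
$$\rho_v(x)=\int\rho\big(x+\langle v,y\rangle/\eta\big)\,\nu(y)\,dy,$$
so that $\rho_0=\rho$. For $v\ne0$, integrate by parts $d+2$ times in a coordinate where $|v_l|=\|v\|_\infty$. This gives $|\rho_v|\le C(\eta/\|v\|_\infty)^{d+2}$. Moreover, $\rho_v$ vanishes unless $|x|\le1+\|v\|_\infty/(2\eta)$. Hence, with $C$ independent of $\eta$,
$$\sum_{v\ne0}\int(1+|x|)\,|\rho_v|\le C\eta^d,\qquad\sum_v\int(1+|x|)^2\rho_v^2\le C. \tag{16}$$
Fix $\eta$ so that the first sum is at most $a_s/2$.

For $\theta\in\{\pm1\}^{\mathcal I}$, put
$$W_\theta(y_0,y)=\sum_{i\in\mathcal I}\theta_i\,\rho\Big(\frac{y_0+\langle i,y\rangle/k}h\Big),\qquad(y_0,y)\in[-1,1]\times\operatorname{supp}\nu.$$
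Increasing $i_1$ by one moves the argument of $\rho$ by at least $1/(4d)$. So at any point at most $9d\,k^{d-2}$ terms are nonzero. The function $W_\theta$ is $Ck^d$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $k^{-d}$ and take a union bound. For at least three quarters of all $\theta$,
$$\sup|W_\theta|\le C_1\sqrt{k^{d-2}\log k},$$
where $C_1=C_1(d)$. Call these $\theta$ *admissible*, and put $A=1/(2C_1\sqrt{k^{d-2}\log k})$.

For admissible $\theta$, let $\mu^\theta$ be the equal mixture of the following two laws.

1. $(Y_0,Y)$ has density $\nu(y)\,[\frac12+AW_\theta(y_0,y)]$ for $|y_0|\le1$.
2. $Y=0$, and $Y_0$ has density proportional to $(1+|y_0|/h)^{-2}$ on $[-1,1]$.

The first density is nonnegative by admissibility. It has mass one because each term of $W_\theta$ is supported in $|y_0|\le1$ and integrates to zero in $y_0$. Node 1 has law $\mu^\theta$. Node 0 has the same mixture with $W_\theta$ replaced by zero. Both nodes are always accessible.

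### B. Cost Gap and Information

Let $p_{0,j}$ be the density of $D-1$ at node 0 under demand $z_j$. At node 1 the density is
$$p_{\theta,j}(u)=p_{0,j}(u)+\frac A2\sum_i\theta_i\,\rho_{i-j}(u/h). \tag{17}$$
Consequently,
$$f_0(z_j)-f_1(z_j)=\frac{Ah^{1+s}}2\sum_i\theta_i\int\varphi_s\rho_{i-j}.$$
By the choice of $\eta$, this difference has sign $\theta_j$ and magnitude at least
$$\Delta:=\frac{a_sAh^{1+s}}4\ \ge\ \frac{c\,k^{-(d+2s)/2}}{\sqrt{\log k}}\ \ge\ \frac{c\,T^{-\alpha}}{\sqrt{\log T}}. \tag{18}$$

Every perturbation in (17) is supported in $[-1,1]$. On that interval, the second mixture component ensures that
$$p_{\theta,j}(u)\ge\frac1{4h}(1+|u|/h)^{-2}.$$
Suppose that $\theta$ and $\theta'$ are admissible and differ only at $i$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\operatorname{KL}(p_{\theta,j}\,\|\,p_{\theta',j})\le4A^2h^2\int(1+|x|)^2\rho_{i-j}^2.$$
Demands are uniform, and node 0 gives no information about $\theta$. By the chain rule and (16), the relative entropy between the two $T$-slot histories is at most
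$$\frac{CTA^2h^2}{k^{d-1}}\le\frac{CT}{k^{2d-1}\log k}\le\frac12$$
for large $T$. By Pinsker's inequality, their total variation distance is at most $1/2$.

### C. Lower Bound of Regret

Let $m_{i,t}(\theta)$ be the probability that the policy chooses the worse node in slot $t$, given $z(t)=z_i$. For $\theta,\theta'$ as above, the worse nodes at $z_i$ are different. Hence $m_{i,t}(\theta)+m_{i,t}(\theta')\ge1/2$.

For each $i$, at least half of all sign vectors are admissible and remain so when sign $i$ is flipped. The average of $m_{i,t}$ over admissible $\theta$ is therefore at least $1/8$.

With no energy use, $c^*=\mathbb E\min_nf_n(z(t))$. So $R(T)$ is at least $\Delta$ times the average of $m_{i,t}(\theta)$ over $i$ and $t$. Some admissible $\theta$ thus has $R(T)\ge\Delta/8$, and (18) completes the proof. ∎
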